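# A short proof that balls are identifiable in the limit under systematic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tantini, de la Higuera and Janodet showed that balls for the edit distance can be learned in the limit from systematically noisy text. We derive this theorem from one inequality. Order words by length, then lexicographically: no edit operation produces a greater word than prefixing the greatest letter does. Noise therefore acts on the greatest word of a language by adding a known prefix, and the learner only has to keep two running maxima. The proof uses no reduction, no description of the noisy language and no uniqueness theorem for balls. We also show that a second letter, tacitly assumed in the original proof, is necessary as soon as there is noise.

**Keywords:** Identification in the limit, edit distance, systematic noise, length-lexicographic order.

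## 1 Introduction

In Gold's model of grammatical inference [1], a learner reads the words of an unknown language one after another and must eventually describe it correctly. Tantini, de la Higuera and Janodet [2] introduced a variant in which the data also include every word within edit distance $k$ of the language. Their main learnability result [2, Theo. 2] is that balls remain identifiable under this *systematic noise*.

Their proof has three parts: a general theorem of reduction between learning problems, a lemma saying that a noisy ball is a larger ball, and a rule for reading a ball off its longest words. The rule is stated without verification. Becerra-Bonache, de la Higuera, Janodet and Tantini [3] later proved that, over at least two letters, a ball determines its centre and radius. They use the link between the edit distance and subsequences. Their result, combined with the lemma on noisy balls and a search for a ball equal to the sample, gives the simplest complete earlier proof that we know.

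Several other lines of work are related. The learning of balls with bounded resources is studied in [4]. Recovering a word from its supersequences is a case of Levenshtein's reconstruction problem [5]; see [6] for recent variants. Learners that attend only to examples of extreme length are familiar from pattern languages [7].

Here we replace the three parts of the original proof by a single lemma, which follows the greatest word of an *arbitrary* language through the noise. A ball is itself the noise of one word, so this lemma handles both the ball and the noise added to it.

The two words on which our learner settles come from [2]. They occur in its Lemma 2, and its Example 2 remarks, without proof, that they are the first and last of the longest words of the ball. Our contribution is the one-step inequality behind this remark, and the observation that the whole theorem follows from it. No result of the cited papers is used below.

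## 2 Preliminaries

Let $\Sigma$ be a finite non-empty alphabet. We write $\Sigma^*$ for the set of words, $\lambda$ for the empty word and $|w|$ for the length of $w$. An *edit operation* inserts, deletes or substitutes one letter. The *edit distance* $d(w,w')$ is the least number of operations that turn $w$ into $w'$.

**Definition 1 (Balls).** *For $u\in\Sigma^*$ and $r\in\mathbb N$, the pair $(u,r)$ represents the ball $B_r(u)=\{w: d(u,w)\le r\}$. The class of all balls is $\mathcal B_\Sigma$.*

**Definition 2 (Orders).** *For each letter $c$, fix a total order on $\Sigma$ in which $c$ is greatest. The total order $\le_c$ on $\Sigma^*$ compares words first by length, shorter words being smaller, and then lexicographically.*

Prefixing the same letter to two words preserves their order. We write $\max_c L$ for the greatest word of $L$ under $\le_c$, when there is one.

## 3 Identification in the limit from noisy data

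The model is that of [2].

**Definition 3 (Noisy text).** *The $k$-noise of a language $L$ is*
$$N_k(L)=\{w' : d(w,w')\le k \text{ for some } w\in L\}.$$
*A $k$-noisy text of $L$ is a map $f:\mathbb N\to\Sigma^*$ with range $N_k(L)$. Its sample at rank $n$ is $f_n=\{f(j):j<n\}$.*

In particular, $B_r(u)=N_r(\{u\})$.

**Definition 4 (Learnability).** *Fix $k\in\mathbb N$. The class $\mathcal B_\Sigma$ is learnable in the limit from $k$-noisy text if some algorithm has the following property. For every ball $L$ and every $k$-noisy text $f$ of $L$, its output on $f_n$ represents $L$ for all sufficiently large $n$.*

## 4 Identification from two maxima

**Theorem 1 ([2, Theo. 2]).** *Let $|\Sigma|\ge2$. For every $k\in\mathbb N$, the class $\mathcal B_\Sigma$ is learnable in the limit from $k$-noisy text.*

We first determine what noise does to a greatest word.

**Lemma 1.** *If $\max_c L=m$, then $\max_c N_k(L)=c^k m$ for every $k\in\mathbb N$.*

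*Proof.* If one operation turns $w$ into $w'$, then
$$w'\le_c cw. \tag{1}$$
Indeed, after a deletion or a substitution, $w'$ is shorter than $cw$. After the insertion of a letter $e$, we have $w=xy$ and
$$w'=xey\ \le_c\ xcy\ \le_c\ cxy,$$
because a word cannot decrease when a letter is replaced by the greatest letter $c$, or when $c$ is swapped with its left neighbour.

By (1) and induction, $i\le k$ operations applied to $w\in L$ give a word that is at most $c^iw\le_c c^km$. The word $c^km$ itself is obtained from $m$ by $k$ insertions. ∎

*Proof (of Theo. 1).* Fix two distinct letters $a,b$. On the empty sample the learner returns $(\lambda,0)$. On any other sample $S$ it executes:

> $x\leftarrow\max_a S$; $\quad y\leftarrow\max_b S$
>
> $v\leftarrow$ the longest common suffix of $x$ and $y$
>
> **return** $\big(v,\ \max(0,\,|x|-|v|-k)\big)$

Let the target be $B_r(u)$, so that the text enumerates $N_k(N_r(\{u\}))$. By Lemma 1, applied twice, the greatest words of this set under $\le_a$ and $\le_b$ are $a^{k+r}u$ and $b^{k+r}u$. Once both have appeared, they are $x$ and $y$ at every later rank. Since $a\ne b$, their longest common suffix is $u$, and the learner returns $(u,r)$. ∎

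*Example 1.* Take the target $B_1(ab)$ and $k=1$. The two maxima settle on $aaab$ and $bbab$. Their longest common suffix is $ab$, and the radius returned is $4-2-1=1$.

The statement in [2] does not mention the size of the alphabet, although its proof uses two distinct letters. The remaining case is as follows, so Theo. 1 and Prop. 1 together cover every case in which that statement is true.

**Proposition 1.** *Let $\Sigma=\{a\}$. Then $\mathcal B_\Sigma$ is learnable in the limit from $k$-noisy text if and only if $k=0$.*

*Proof.* Here $d(a^i,a^j)=|i-j|$. If $k\ge1$, the distinct balls $B_0(a)=\{a\}$ and $B_1(\lambda)=\{\lambda,a\}$ have the same $k$-noise $\{a^i:0\le i\le k+1\}$. They share a noisy text, on which no learner can converge to both.

If $k=0$, let $p$ and $q$ be the least and greatest lengths in the sample. Return $(\lambda,q)$ if $p=0$, and $(a^{\lfloor (p+q)/2\rfloor},\lfloor (q-p)/2\rfloor)$ otherwise. For the target $B_r(a^n)$, eventually $p=\max(0,n-r)$ and $q=n+r$. If $n>r$, the output is then $(a^n,r)$. If $n\le r$, it represents $B_{n+r}(\lambda)=B_r(a^n)$. ∎

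## 5 Denoising in the limit

A second task considered in [2] is to decide in the limit, for each example, whether it is pure or noise. The pretopological criterion given there does not apply to balls, for which that method denoises only approximately [2, Example 2]. Learning first gives exact denoising, with one rank of convergence for all examples.

**Corollary 1.** *Let $|\Sigma|\ge2$ and $k\in\mathbb N$. There is an algorithm $\theta$ with values in $\{0,1\}$ such that, whenever $f$ is a $k$-noisy text of $B_r(u)$ and $f_n$ contains $a^{k+r}u$ and $b^{k+r}u$,*
$$\theta(w,f_n)=0\iff w\in B_r(u)\qquad\text{for all } w\in\Sigma^*.$$

*Proof.* Compute the learner's output $(v,s)$ on $f_n$, and return $0$ exactly when $d(v,w)\le s$. By the proof of Theo. 1, $(v,s)=(u,r)$. ∎

## 6 Conclusion

The identification of balls under systematic noise follows from inequality (1). Iterating it gives the greatest word of the noisy language, and comparing the greatest words for two orders gives the centre and the radius.

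The proof also bears on two questions raised in [2], namely complexity and incomplete noise. The maxima can be updated one example at a time, so the learner stores only two words. For fixed $\Sigma$ and $k$, each update takes time linear in the length of the longest example seen. Moreover, the learner succeeds on any sequence of words of $N_k(B_r(u))$ in which $a^{k+r}u$ and $b^{k+r}u$ occur, whatever else is missing. Presentations that omit one of these two words are not covered by this argument.
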